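\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ell}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\DD}{\mathrm{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\tilde}{\widetilde}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{A short proof of the likelihood ratio formula\\ for filtered diffusion bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

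\begin{abstract}
We give a short proof of the theorem of Van der Meulen and Schauer on the density of a filtered diffusion bridge with respect to its guided proposal. The difficult step is the passage to the terminal time, where the guiding term is singular. We carry it out with two explicit supermartingales: one shows that the importance weights converge, the other that they are uniformly integrable. The proof needs no heat kernel estimate for the diffusion, no law of the iterated logarithm and no estimate on the true bridge. It allows a state dependent diffusion coefficient and a drift of linear growth.

\medskip
\noindent\emph{Keywords: filtered bridge; guided proposal; Lyapunov function; supersolution; uniform integrability.}

\noindent\emph{MSC:} Primary 60J60; secondary 65C05.
\end{abstract}

\section{Introduction}

We study a $d$-dimensional diffusion that is conditioned on two future observations. Let $X$ solve the stochastic differential equation (SDE)
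\begin{equation}\label{eq:sde}
\dd X_t=b(t,X_t)\dd t+\sigma(t,X_t)\dd W_t,\qquad X_0=x_0,
\end{equation}
with $W$ a Brownian motion in $\RR^{d'}$, and put $a=\sigma\sigma'$. Fix $0<S<T$. The first observation is $V_S=LX_S+\eta$, where $L$ is an $m\times d$ matrix and the noise $\eta$ is independent of $X$ and has a continuous density $q$. The second is $X_T$. The process conditioned on $V_S=v_S$ and $X_T=x_T$ is called the \emph{filtered bridge} $X^\star$.

Such bridges are the building blocks of the algorithm of \citet{MS} for Bayesian estimation from incomplete observations. They cannot be simulated directly, so the algorithm draws a tractable \emph{guided proposal} $X^\circ$ and corrects by a likelihood ratio. The main theorem of that paper (theorem 3.3 of the arXiv version) says that this ratio exists on the closed interval $[0,T]$ and gives a formula for it. Our aim is a short and self-contained proof of this theorem.

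\subsection{Related work}

On $[0,t]$ with $t<T$ the likelihood ratio comes from Girsanov's theorem, and the real work is to let $t\uparrow T$. \citet{DH} did this for proposals with the pull of a Brownian bridge, using the Gaussian estimates of \citet{Aronson}. For the proposals considered here, \citet{MS} refer this step to \citet{SMZ}, where it takes up sections 4--6. That argument has three ingredients. The first is an almost sure rate for $X^\circ_t\to x_T$, of iterated logarithm type. The second is a localisation of $X$, $X^\star$ and $X^\circ$ to shrinking tubes around $x_T$. The third is a Gaussian upper bound on the unknown transition density, which serves to remove the localisation.

Later work has mainly widened the scope. \citet{BMS} include hypo-elliptic diffusions. They assume that the transition density is dominated by that of a linear process, and in our setting their conditions force $a(T,\cdot)$ to be constant. \citet{CMS} turn the localisation into a concise criterion for general Markov processes. Its hypotheses, among them a double limit under the law of the bridge, remain to be checked for each model. \citet{M26} treats a different conditioning for additive noise. There $X$ is equivalent in law to a linear process, which fails when $a$ depends on the state. For state dependent $a$, \citet{RA} show that the usual Gaussian proposals can have weights of infinite variance, and they construct other proposals with bounded weights. In the present paper the proposal is left as it is, and a modified kernel enters only the analysis.

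\subsection{Approach}

Write $p(t,x)$ for the density of the remaining observations given $X_t=x$, and $\tilde p(t,x)$ for its Gaussian substitute in the proposal. Let $\Psi$ be the importance weight. The theorem reduces to the statement that the weight collected between $(s,x)$ and time $T$ is positive and has mean $p(s,x)/\tilde p(s,x)$. We prove this as follows.
\begin{enumerate}
\item A sum of two powers of $\|x-x_T\|$, divided by $T-t$, is a Lyapunov function for $X^\circ$. Hence $\Psi$ has a finite and positive limit at $T$.
\item The sum of $\tilde p$ and $\sqrt{T-t}$ times a wider Gaussian kernel is a supersolution for $X$, up to an integrable error. Hence $\Psi$ is bounded in $L^{1+\delta}$ for some $\delta>0$.
\item We may therefore let $t\uparrow T$ in Girsanov's formula for the mean of $\Psi$.
\end{enumerate}
Step 1 replaces the first ingredient above, and step 2 replaces the other two. Each is one pointwise differential inequality, and only textbook stochastic calculus is used besides.

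Several ideas are borrowed. The change of measure before time $T$ is that of \citet{SMZ} and \citet{MS}. The use of a Gaussian kernel as an approximate identity appears in \citet{DH} and \citet{SMZ}. Nonnegative supermartingales are used to control guided processes in \citet[proposition 3.5]{CMS}. Bounding the defect of a Gaussian kernel by a wider one is the first step of Levi's parametrix method \citep[chapter 1]{Friedman}, and Gaussian barriers are classical. Our contribution is the choice of the two functions, and the observation that they make the localisation and the density bound unnecessary.

\subsection{Outline}

Section \ref{sec:gp} defines the bridge and the proposal. The theorem is stated and proved in section \ref{sec:ac}. Two computations with normal densities are postponed to section \ref{sec:proofs}.

\subsection{Notation: derivatives and inequalities}

A prime denotes transposition, and $\DD f$ and $\DD^2f$ are the gradient and Hessian in $x$. Symmetric matrices are ordered as quadratic forms. We write $f\lesssim g$ if $f\le Cg$, and $f=O(g)$ if $\|f\|\le Cg$, for a constant $C$ that does not depend on $(t,x)$. Under $\EE^{(s,x)}$ a process starts from $x$ at time $s$, and $\EE=\EE^{(0,x_0)}$.

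\section{Filtered bridges and their guided proposals}\label{sec:gp}

Throughout, $X$ has a transition density $p(s,x;t,\xi)$ that is continuous on $\{s<t\}$. Put
\[
p(t,x)=\begin{cases}
\int p(t,x;S,\xi)\,q(v_S-L\xi)\,p(S,\xi;T,x_T)\dd\xi, & 0\le t<S,\\
p(t,x;T,x_T), & S\le t<T.
\end{cases}
\]
Thus $p(0,x_0)$ is the density of $(V_S,X_T)$ at the observed value. For the conditioning to make sense we require $0<p(0,x_0)<\infty$. The laws of $X$, $X^\star$ and $X^\circ$ on $C([0,t],\RR^d)$ are written $\PP_t$, $\PP^\star_t$ and $\PP^\circ_t$.

Given the path of $X$ up to a time $t\in[S,T)$, the density of $(V_S,X_T)$ at $(v_S,x_T)$ is $q(v_S-LX_S)p(t,X_t)$. Bayes' formula therefore describes the conditioned process as follows.

\begin{defn}
The \emph{filtered bridge} is the continuous process $X^\star$ on $[0,T]$ with
\begin{equation}\label{eq:bayes}
\frac{\dd\PP^\star_t}{\dd\PP_t}(X)=\frac{q(v_S-LX_S)\,p(t,X_t)}{p(0,x_0)},\qquad S\le t<T.
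\end{equation}
\end{defn}

This determines $\PP^\star_T$, because the events that depend on the path up to some time $t<T$ form an algebra generating the Borel sets of $C([0,T],\RR^d)$. Existence of $\PP^\star_T$ will come out of the proof.

\begin{rem}
\citet{MS} describe the same process by the SDE with drift $b+ar$, where $r=\DD\log p$. This presupposes that $p(t,x)$ is positive and smooth for $t\in[0,S)$ and for $t\in[S,T)$. In that case, the density process $Z$ of \eqref{eq:bayes} is a continuous martingale which equals $p(t,X_t)/p(0,x_0)$ for $t<S$. It\^o's formula gives $\dd Z=Zr'\sigma\dd W$ on both intervals, so $X^\star$ solves their SDE by Girsanov's theorem. Continuous solutions are unique in law, as the coefficients are locally Lipschitz in $x$ on both intervals.
\end{rem}

\subsection{Guiding by a linear process}

Let $\tilde X$ be the linear process
\[
\dd\tilde X_t=\tilde b(t,\tilde X_t)\dd t+\tilde\sigma(t)\dd W_t,\qquad \tilde b(t,x)=\tilde B(t)x+\tilde\beta(t),
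\]
where $\tilde B$, $\tilde\beta$ and $\tilde a=\tilde\sigma\tilde\sigma'$ are integrable on $[0,T]$ and $\tilde a$ is positive definite on $[S,T]$. Let $\tilde\eta$ be independent of $\tilde X$, with the $N(0,\Sigma)$ density $\tilde q$. We define $\tilde p(t,x)$ in analogy with $p(t,x)$. Given $\tilde X_t=x$, it is the density of $(L\tilde X_S+\tilde\eta,\tilde X_T)$ at $(v_S,x_T)$ if $t<S$, and the density of $\tilde X_T$ at $x_T$ if $S\le t<T$. Put
\[
\tilde r=\DD\log\tilde p,\qquad \tilde H=-\DD^2\log\tilde p .
\]

\begin{defn}
The \emph{guided proposal} is the solution on $[0,T)$ of
\begin{equation}\label{eq:guided}
\dd X^\circ_t=(b+a\tilde r)(t,X^\circ_t)\dd t+\sigma(t,X^\circ_t)\dd W_t,\qquad X_0^\circ=x_0.
\end{equation}
The \emph{weight} of a path $Y$ over $[s,t]$ is $\Psi(Y;s,t)=\exp\int_s^tG(u,Y_u)\dd u$, where
\begin{equation}\label{eq:G}
G=(b-\tilde b)'\tilde r-\tfrac12\tr\big([a-\tilde a][\tilde H-\tilde r\tilde r']\big).
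\end{equation}
\end{defn}

The space-time generators of $X$ and $X^\circ$ are
\[
\A f=\frac{\partial f}{\partial t}+b'\DD f+\tfrac12\tr(a\,\DD^2f),\qquad \A^\circ f=\A f+\tilde r'a\,\DD f.
\]

\begin{lemma}\label{lem:gauss}
The function $\log\tilde p(t,x)$ is a quadratic polynomial in $x$. Its coefficients are absolutely continuous on compact subintervals of $[S,T)$, and on $[0,S]$ if the left limit is used at $S$. For almost every $t$ and all $x$,
\begin{equation}\label{eq:defect}
\A\tilde p=G\tilde p,
\end{equation}
and $\tilde p(S-,x)=\tilde q(v_S-Lx)\,\tilde p(S,x)$.
\end{lemma}

See section \ref{sec:proof-gauss} for the computation.

\section{The absolute continuity theorem}\label{sec:ac}

We impose one condition on each of the two processes.

\begin{ass}\label{ass:X}
The coefficients $b$ and $\sigma$ are Lipschitz on $[0,T]\times\RR^d$, and $\eps I\le a\le\Lambda I$ for some constants $0<\eps\le\Lambda<\infty$.
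\end{ass}

\begin{ass}\label{ass:Xtilde}
On $[S,T]$, the functions $\tilde B$ and $\tilde\beta$ are continuous, and $\tilde a$ is Lipschitz and positive definite.
\end{ass}

Both follow from the assumptions of \citet{MS}, who also require $b$ to be bounded and $\tilde B$, $\tilde\beta$ to be continuously differentiable. By lemma \ref{lem:gauss}, the coefficients of \eqref{eq:guided} are locally Lipschitz and of linear growth in $x$, uniformly on $[0,t]$ for each $t<T$. So \eqref{eq:guided} has a unique strong solution on $[0,T)$, which is Markov and unique in law.

\begin{thm}[Van der Meulen and Schauer]\label{thm:main}
Let assumptions \ref{ass:X} and \ref{ass:Xtilde} hold, and let $\tilde a(T)=a(T,x_T)$. Then, almost surely, $X^\circ_t\to x_T$ as $t\uparrow T$ and $\int_0^T|G(t,X^\circ_t)|\dd t<\infty$. Moreover $\PP^\star_T\ll\PP^\circ_T$, with
\begin{equation}\label{eq:main}
\frac{\dd\PP^\star_T}{\dd\PP^\circ_T}(X^\circ)=\frac{\tilde p(0,x_0)}{p(0,x_0)}\,\frac{q(v_S-LX^\circ_S)}{\tilde q(v_S-LX^\circ_S)}\,\Psi(X^\circ;0,T).
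\end{equation}
The two laws are equivalent if and only if $q(v_S-LX_S^\circ)>0$ almost surely. In particular they are equivalent if $q$ is positive.
\end{thm}

\begin{rem}
The original statement asserts equivalence and leaves the positivity of $q$ implicit; its proof divides by $q$. The condition cannot be dropped. If $X$ is a Brownian motion, $L\neq0$ and $q$ has compact support, then $LX^\star_S$ is a bounded random variable and $LX_S^\circ$ is not.
\end{rem}

\subsection{Proof of theorem \ref{thm:main}}

We begin with the change of measure before time $T$.

\begin{lemma}\label{lem:girsanov}
Let $S\le s\le t<T$. For every measurable $f\ge0$ of the path on $[s,t]$, respectively $[0,t]$,
\begin{align}
\tilde p(s,x)\,\EE^{(s,x)}\big[f(X^\circ)\Psi(X^\circ;s,t)\big]&=\EE^{(s,x)}\big[f(X)\,\tilde p(t,X_t)\big],\label{eq:girs-s}\\
\tilde p(0,x_0)\,\EE\big[f(X^\circ)\Psi(X^\circ;0,t)\big]&=\EE\big[f(X)\,\tilde q(v_S-LX_S)\,\tilde p(t,X_t)\big].\label{eq:girs-0}
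\end{align}
\end{lemma}

\begin{proof}
Put $\gamma_u=(\sigma'\tilde r)(u,X_u)$. By \eqref{eq:defect} and It\^o's formula, on either side of $S$,
\[
\dd\log\tilde p(u,X_u)=G(u,X_u)\dd u+\gamma_u'\dd W_u-\tfrac12\|\gamma_u\|^2\dd u .
\]
Taking the jump of $\tilde p$ at $S$ into account, the stochastic exponentials of $\int\gamma'\dd W$ over $[s,t]$ and over $[0,t]$ are
\begin{equation}\label{eq:exponentials}
\frac{\tilde p(t,X_t)}{\tilde p(s,X_s)\,\Psi(X;s,t)}\qquad\text{and}\qquad\frac{\tilde q(v_S-LX_S)\,\tilde p(t,X_t)}{\tilde p(0,x_0)\,\Psi(X;0,t)}.
\end{equation}
For $u\le t$ we have $\|\gamma_u\|\le C_t(1+\|X_u\|)$. Since $\sigma$ is bounded, $\sup_{u\le T}\|X_u\|$ has Gaussian tails, by Gronwall's lemma and the exponential martingale inequality. So Novikov's condition holds on each interval of a fine enough partition, and both exponentials have mean one \citep[corollary 3.5.14]{KS}. By Girsanov's theorem and uniqueness in law, they are the densities of the law of $X^\circ$ with respect to that of $X$. Integrating $f\Psi$ against \eqref{eq:exponentials} gives the claim.
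\end{proof}

The change of coordinates $x\mapsto\tilde a(T)^{-1/2}(x-x_T)$, with $L$ and $v_S$ adjusted so that $v_S-LX_S$ is unchanged, preserves the assumptions. It multiplies $p$ and $\tilde p$ by the same constant, maps guided proposals to guided proposals and leaves $G$ invariant. From now on we may thus assume
\[
x_T=0,\qquad \tilde a(T)=a(T,0)=I,
\]
so that $\eps\le1\le\Lambda$. We abbreviate
\[
\tau=T-t,\qquad z=\|x\|/\sqrt\tau .
\]
All remaining estimates are made on $[T_0,T)\times\RR^d$, where $T_0\in[S,T)$ is a fixed time with $T-T_0\le1$. It will be moved closer to $T$ finitely many times. On this set $\tilde p$ is of class $C^{1,2}$ and \eqref{eq:defect} holds everywhere.

\begin{lemma}\label{lem:bounds}
For $T_0$ close enough to $T$,
\begin{gather}
\tilde r=-x/\tau+O(1+\|x\|),\label{eq:r}\\
\tau^{-d/2}e^{-z^2}\lesssim\tilde p\lesssim\tau^{-d/2}e^{-z^2/4},\label{eq:p}\\
|G|\lesssim\frac{1+z^2}{\tau}\qquad\text{and}\qquad|G|\lesssim\frac{1+z^3}{\sqrt\tau}.\label{eq:Gbound}
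\end{gather}
\end{lemma}

These bounds are read off from the formula for $\tilde p$ in section \ref{sec:proof-bounds}. The next two lemmas are the core of the proof. Both use the following standard fact: a nonnegative It\^o process with nonpositive drift and a deterministic initial value is a supermartingale, and hence has almost surely bounded paths.

\begin{lemma}[The weights converge]\label{lem:converge}
For $T_0$ close enough to $T$, let $X^\circ$ start from any $(s,x)\in[T_0,T)\times\RR^d$. Then, almost surely, $X^\circ_t\to0$ as $t\uparrow T$ and $\int_s^T|G(t,X_t^\circ)|\dd t<\infty$.
\end{lemma}

\begin{proof}
Choose $\rho>0$ and $T_0$ such that $a\ge\frac23I$ whenever $\|x\|\le\rho$ and $t\ge T_0$. Define the $C^2$ function
\[
F(x)=y^3+y^k,\qquad y=\|x\|/\rho,\qquad k=4/\eps\ge4.
\]
The high power makes up for the possibly weak pull far from the origin. Indeed, for $x\ne0$,
\[
x'a\,\DD F=(3y^3+ky^k)\,\frac{x'ax}{\|x\|^2}\ge2F,
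\]
because the middle expression is at least $3F\cdot\frac23$ if $y\le1$, and at least $k\eps y^k=4y^k$ if $y\ge1$. By \eqref{eq:r}, the drift of $X^\circ$ is $-ax/\tau+O(1+\|x\|)$. Also $(1+\|x\|)\|\DD F\|+\|\DD^2F\|\lesssim y+F$. Therefore
\[
\A^\circ\Big(\frac F\tau\Big)\le\frac{F}{\tau^2}-\frac{2F}{\tau^2}+C\,\frac{y+F}{\tau}\le-\frac{F}{2\tau^2}+\frac{C_1}{\sqrt\tau}.
\]
In the last step we took $T_0$ such that $C\tau\le\frac14$, and applied Young's inequality to $y/\tau=(y^3/\tau^2)^{1/3}(\tau^{-1/2})^{2/3}$. It follows that
\[
\frac{F(X^\circ_t)}{T-t}+2C_1\sqrt{T-t}+\frac12\int_s^t\frac{F(X_u^\circ)}{(T-u)^2}\dd u,\qquad s\le t<T,
\]
is a nonnegative supermartingale, so it is almost surely bounded. The bound on its first term gives $X^\circ_t\to0$. The bound on its last term gives the integrability of $G$, since $|G|\lesssim\tau^{-1/2}+F/\tau^2$ by the second estimate in \eqref{eq:Gbound}.
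\end{proof}

\begin{lemma}[The weights are uniformly integrable]\label{lem:ui}
For $T_0$ close enough to $T$ there is a $\delta>0$ such that, for all $(s,x)\in[T_0,T)\times\RR^d$,
\[
\sup_{s\le t<T}\EE^{(s,x)}\big[\Psi(X^\circ;s,t)^{1+\delta}\big]<\infty .
\]
\end{lemma}

\begin{proof}
Let $\kappa=1/(8\Lambda)\le1/8$ and define
\[
w=\tilde p+h,\qquad h=\sqrt\tau\,\tau^{-d/2}e^{-\kappa z^2}.
\]
Differentiation gives
\[
\frac{\tau\A h}{h}=\frac{d-1}2-\kappa z^2-2\kappa\,b'x-\kappa\tr a+2\kappa^2\,\frac{x'ax}{\tau}.
\]
The last term is at most $\kappa z^2/4$, and $|b'x|\lesssim1+\tau z^2$. So the right-hand side is at most $C-\kappa z^2/2$ if $T_0$ is close to $T$. By the first estimate in \eqref{eq:Gbound}, we can choose $\delta>0$ with $\delta\tau|G|\le\kappa(1+z^2)/4$. By \eqref{eq:defect}, the second estimate in \eqref{eq:Gbound} and the upper bound in \eqref{eq:p},
\[
\tau(\A+\delta G)\tilde p=(1+\delta)\tau G\tilde p\lesssim\sqrt\tau\,\tau^{-d/2}(1+z^3)e^{-z^2/4}\lesssim h .
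\]
Adding these three contributions, we obtain
\[
\tau(\A+\delta G)w\le(C_2-\kappa z^2/4)\,h .
\]
The right-hand side is negative unless $z^2\le4C_2/\kappa$, and for such $z$ the lower bound in \eqref{eq:p} gives $h\lesssim\sqrt\tau\,\tilde p$. Hence, for all $z$,
\[
(\A+\delta G)w\le\frac{C_3}{\sqrt\tau}\,w .
\]
By It\^o's formula, $e^{2C_3\sqrt{T-t}}\,w(t,X_t)\Psi(X;s,t)^\delta$ is a nonnegative supermartingale on $[s,T)$. Now apply \eqref{eq:girs-s} with $f=\Psi^\delta$, and use $\tilde p\le w$:
\[
\tilde p(s,x)\,\EE^{(s,x)}\big[\Psi(X^\circ;s,t)^{1+\delta}\big]=\EE^{(s,x)}\big[\tilde p(t,X_t)\Psi(X;s,t)^\delta\big]\le e^{2C_3}w(s,x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:main}]
The two almost sure assertions follow from lemma \ref{lem:converge} and the Markov property at $T_0$. In particular $\PP^\circ_T$ is well defined and $0<\Psi(X^\circ;0,T)<\infty$ almost surely.

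Fix $s\in[T_0,T)$ and $x\in\RR^d$. For $f=1$ and $t>s$, equation \eqref{eq:girs-s} reads
\[
\tilde p(s,x)\,\EE^{(s,x)}\big[\Psi(X^\circ;s,t)\big]=\int p(s,x;t,\xi)\,\tilde p(t,\xi)\dd\xi .
\]
Let $t\uparrow T$. On the left, lemmas \ref{lem:converge} and \ref{lem:ui} allow us to take the limit inside the expectation. On the right, $\tilde p(t,\cdot)$ is an approximate identity. Its integral tends to $1$, by \eqref{eq:explicit} below. Outside any ball around $0$ it tends to zero uniformly and in $L^1$, by \eqref{eq:p}. As $p(s,x;t,\cdot)$ is a probability density, the region outside the ball contributes nothing in the limit. Continuity of $p(s,x;\cdot,\cdot)$ at $(T,0)$ then shows that the right-hand side tends to $p(s,x;T,0)$. Thus
\begin{equation}\label{eq:mean}
\EE^{(s,x)}\big[\Psi(X^\circ;s,T)\big]=\frac{p(s,x)}{\tilde p(s,x)}.
\end{equation}

Denote the right-hand side of \eqref{eq:main} by $\ell(X^\circ)$, and let $f\ge0$ depend only on the path on $[0,s]$. We use, in turn, the Markov property with \eqref{eq:mean}, then \eqref{eq:girs-0}, then \eqref{eq:bayes}:
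\begin{align*}
\EE\big[f(X^\circ)\ell(X^\circ)\big]
&=\frac{\tilde p(0,x_0)}{p(0,x_0)}\,\EE\left[f(X^\circ)\,\frac{q(v_S-LX^\circ_S)}{\tilde q(v_S-LX^\circ_S)}\,\frac{p(s,X^\circ_s)}{\tilde p(s,X^\circ_s)}\,\Psi(X^\circ;0,s)\right]\\
&=\frac{\EE\big[f(X)\,q(v_S-LX_S)\,p(s,X_s)\big]}{p(0,x_0)}=\int f\dd\PP^\star_s .
\end{align*}
So $\ell\,\PP^\circ_T$ is a probability measure whose restriction to $[0,s]$ is $\PP^\star_s$ for every $s\in[T_0,T)$. It therefore equals $\PP^\star_T$, which proves \eqref{eq:main}. Apart from $q(v_S-LX^\circ_S)$, all factors of $\ell$ are almost surely positive. This gives the statement on equivalence.
\end{proof}

\section{Proofs of the Gaussian lemmas}\label{sec:proofs}

Let $\Phi(u,t)$ solve $\partial\Phi(u,t)/\partial u=\tilde B(u)\Phi(u,t)$ with $\Phi(t,t)=I$, and put
\[
g(t)=\int_t^T\Phi(T,u)\tilde\beta(u)\dd u,\qquad K(t)=\int_t^T\Phi(T,u)\tilde a(u)\Phi(T,u)'\dd u .
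\]
Write $\varphi(\cdot\,;\mu,\Gamma)$ for the $N(\mu,\Gamma)$ density. For $S\le t<T$ the matrix $K(t)$ is positive definite, and variation of constants gives
\begin{equation}\label{eq:explicit}
\tilde p(t,x)=\varphi\big(x_T;\Phi(T,t)x+g(t),K(t)\big),\qquad\text{so}\qquad\int\tilde p(t,x)\dd x=\frac1{\det\Phi(T,t)}.
\end{equation}

\subsection{Proof of lemma \ref{lem:gauss}}\label{sec:proof-gauss}

On each of the two time intervals, $\tilde p(t,x)$ is a normal density evaluated at a fixed point. Its mean has the form $\mu=M(t)x+n(t)$ and its covariance is a matrix $\Gamma(t)$. Here
\[
M(t)=\begin{bmatrix}L\Phi(S,t)\\ \Phi(T,t)\end{bmatrix}\quad(t<S),\qquad M(t)=\Phi(T,t)\quad(t\ge S).
\]
By variation of constants, $M$, $n$ and $\Gamma$ are absolutely continuous on each interval, with
\[
\frac{\partial\mu}{\partial t}=-M\tilde b,\qquad\frac{\partial\Gamma}{\partial t}=-M\tilde aM'.
\]
At $S-$ the mean is $(Lx,\ \Phi(T,S)x+g(S))$ and the covariance is block diagonal with blocks $\Sigma$ and $K(S)$. This gives the formula for $\tilde p(S-,x)$. It also shows that $\Gamma(t)\ge\Gamma(S-)>0$ for $t<S$, and the stated regularity follows.

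The derivative of $\varphi$ with respect to $\Gamma$ in a symmetric direction $E$ is $\frac12\tr(E\,\DD_\mu^2\varphi)$. The chain rule therefore yields
\[
\frac{\partial\tilde p}{\partial t}=-\tilde b'\DD\tilde p-\tfrac12\tr(\tilde a\,\DD^2\tilde p),
\]
and so $\A\tilde p=(b-\tilde b)'\DD\tilde p+\frac12\tr([a-\tilde a]\DD^2\tilde p)$. Substituting $\DD\tilde p=\tilde r\tilde p$ and $\DD^2\tilde p=(\tilde r\tilde r'-\tilde H)\tilde p$ gives \eqref{eq:defect}.\qed

\subsection{Proof of lemma \ref{lem:bounds}}\label{sec:proof-bounds}

Recall that $x_T=0$ and $\tilde a(T)=a(T,0)=I$, and write $\Phi=\Phi(T,t)$. By assumption \ref{ass:Xtilde}, for small $\tau$,
\[
\Phi=I+O(\tau),\qquad g=O(\tau),\qquad K=\tau I+O(\tau^2),\qquad K^{-1}=\tau^{-1}I+O(1).
\]
Inserting this in \eqref{eq:explicit}, we find $\tilde H=\Phi'K^{-1}\Phi=O(1/\tau)$ and
\[
\tilde r=-\Phi'K^{-1}(\Phi x+g)=-\frac x\tau+O(1+\|x\|),\qquad
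\log\tilde p=-\frac d2\log\tau-\frac{z^2}2+O(1+\|x\|^2).
\]
As $\|x\|^2=\tau z^2$, this proves \eqref{eq:r} and \eqref{eq:p}. Next, $b-\tilde b$ grows at most linearly, and $a-\tilde a$ is bounded, Lipschitz and zero at $(T,0)$. The factors in \eqref{eq:G} thus satisfy
\[
|(b-\tilde b)'\tilde r|\lesssim\frac{1+z^2}{\sqrt\tau},\qquad
\|\tilde H-\tilde r\tilde r'\|\lesssim\frac{1+z^2}{\tau},\qquad
\|a-\tilde a\|\lesssim\min\{1,\sqrt\tau\,(1+z)\}.
\]
The two entries of the minimum give the two estimates in \eqref{eq:Gbound}.\qed

\end{document}
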